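# Perturbed Fictitious Play with General Memory in Supermodular and Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

Suppose that the agents in a perturbed fictitious play weight past actions by age. The weights may follow any profile of bounded variation, over a span that grows faster than log t and has bounded increments. We show that in nondegenerate 2 × 2 coordination games with large samples the process converges almost surely to a pure equilibrium, whatever the profile. In 2 × 2 games whose only equilibrium is mixed, it converges if the profiles are convex and nonlattice. It diverges almost surely, for large samples, if equal weights are used but a fixed fraction of the oldest data is discarded. Under smooth additive payoff shocks with full support, the first convergence result extends to strictly supermodular games without neutral rest points, where the limit is a stable rest point. The second extends to two-person zero-sum games of any size. Neutral rest points may be admitted, as possible limits, if the weights have exponential tails and the span is at least t^θ with θ > 2/3. For equal weights this removes an analyticity assumption of Benaïm and Faure. *Journal of Economic Literature* Classification Numbers: C72, C73, D83.

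## 1. A MODEL OF ADOPTION WITH DATED INFORMATION

A merchant who is thinking of accepting a new payment card wants to know how many shoppers carry it. A shopper wants to know how many merchants accept it. Each relies on a few reports, and the chance of hearing a report depends on its age. Recent choices may be the most visible, or they may become known only after a lag. Old records may be thrown away. Similar limitations face a tax inspector and a taxpayer, each of whom is guessing what the other will do. Does it matter for long-run behavior how such populations remember? We shall find that convergence survives any age profile in the first example, while in the second it depends on the shape of the profile.

Kaniovski and Young (1995), building on Fudenberg and Kreps (1993), treated the case in which all past actions count equally. They proved that in a nondegenerate 2 × 2 game, fictitious play perturbed by sampling, mistakes, or payoff shocks converges almost surely to a point near a stable equilibrium. Benaïm and Hirsch (1999) obtained related results independently.

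Hofbauer and Sandholm (2002) established convergence under additive payoff shocks in several classes of larger games, including zero-sum games. Benaïm and Faure (2012) showed that in strictly supermodular games the limit set is almost surely an ordered arc of rest points that are not linearly unstable. They showed that it is a single point if the responses are analytic. All of these arguments rest on a recursion for the empirical frequencies, which leads to an ordinary differential equation. General weights admit no such recursion.

Other forms of memory have been studied separately. Young (1993) uses a window of fixed length. Aurell and Karreskog (2020) use geometric weights, and they observe in simulations that a window produces cycles in matching pennies. These models have a fixed span and are analyzed through stationary distributions. Kara *et al.* (2022) study nonexponential revision times in deterministic pairwise comparison dynamics.

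Our purpose is to extend both cases of the Kaniovski–Young theorem to general memory, and to do so for games of any size. For supermodular games the conclusion is stronger than that of Benaïm and Faure even with equal weights, since we obtain a single limit for responses that are only continuously differentiable.

Section 2 defines the process. Section 3 states the result for sampling in 2 × 2 games and derives the integral equation that replaces the differential equation. Section 4 introduces larger games, and Section 5 gives the general theorems. Section 6 shows how convergence can fail. The longer proofs are in the Appendix.

## 2. FICTITIOUS PLAY WITH SAMPLING AND MEMORY

There are $n$ populations. Population $i$ has strategies $1,\dots,d_i$, with $d_i\ge2$, and mixed strategies $\Delta_i$. Put $\Delta=\prod_i\Delta_i$. In period $t\ge1$ one agent from each population plays. We record the choice in population $i$ as a vertex $Z_i^t$ of $\Delta_i$, and we let $Z^0\in\Delta$ be a prior. The *state* is

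$$X_i^t=\sum_{j=0}^t w_i(t,j)Z_i^j ,\tag{1}$$

where the weights are deterministic, nonnegative, and sum to one. They may depend on the population being observed, but all observers of that population use the same weights.

The length of memory is described by a *span* $m_t\ge1$, which defines a clock $\tau_t=\sum_{j=1}^t1/m_j$. Its shape is described by the histogram of ages on this clock:

$$k_i^t(\sigma)=m_jw_i(t,j)\quad\text{for }\tau_t-\tau_j\le\sigma<\tau_t-\tau_{j-1},\ 1\le j\le t,$$

with $k_i^t(\sigma)=0$ for $\sigma\ge\tau_t$. We call the weights a *memory* if the following hold.

**(M1)** The span is nondecreasing, has bounded increments, and satisfies $m_t/\log t\to\infty$.

**(M2)** The functions $k_i^t$ have uniformly bounded total variation and converge in $L^1$ to a probability density $k_i$, called the *profile*.

The memory is *light-tailed* if $k_i^t(\sigma)\le Ce^{-2\beta\sigma}$ and $w_i(t,0)\le Ce^{-2\beta\tau_t}$ for some $C,\beta>0$. Here are some light-tailed examples.

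| Dates that receive equal weight | Span | Profile |
|---|---|---|
| All | $t$ | $e^{-\sigma}$ |
| The latest fraction $q<1$ | $t$ | $e^{-\sigma}/q$ on $[0,-\log(1-q))$ |
| Those between $t/3$ and $t/2$ | $t$ | $6e^{-\sigma}$ on $[\log2,\log3)$ |
| The latest $\lceil t^\theta\rceil$, $0<\theta<1$ | $\lceil t^\theta\rceil$ | $1$ on $[0,1)$ |

Every density of bounded variation occurs with every span satisfying (M1). It suffices to give each date the integral of the density over its age interval, and the remainder to the prior.

A convex profile can be written as

$$k(\sigma)=\int_{(0,\infty)}(L-\sigma)_+\,\nu(dL),\qquad \nu=k''\ge0,\qquad \int L\,\nu(dL)=k(0+)<\infty .$$

It is *nonlattice* if $\nu$ is not concentrated on the multiples of a single number. This excludes only piecewise linear profiles whose corners all lie on one arithmetic grid. Thus $e^{-\sigma}$, $(1+\sigma)^{-2}$, and $3(1-\sigma)_+^2$ are convex and nonlattice.

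Given the past, the agents choose independently, and

$$E[Z^{t+1}\mid Z^1,\dots,Z^t]=f(X^t)+\epsilon^t,\qquad|\epsilon^t|\le Cm_t^{-1/2}.\tag{2}$$

The *response* $f:\Delta\to\Delta$ is continuously differentiable, and the error $\epsilon^t$ may depend on the history. A *rest point* is a solution of $x=f(x)$. We write $J(x)$ for the derivative of $f$ on the tangent space of $\Delta$.

Following Kaniovski and Young, call a 2 × 2 game *nondegenerate* if it has exactly three equilibria (case 1), or exactly one, which is completely mixed (case 2). Let $x$ and $y$ be the weighted frequencies of strategy 1 for Row and Column. In *fictitious play with sampling*, each agent draws $s$ dates independently according to the weights and chooses a best reply to the opposing actions found there. Date 0 yields a draw from the prior.

Then (2) holds with $\epsilon^t=0$ and $f(x,y)=(h(y),g(x))$, where $h$ and $g$ are binomial tail probabilities. After relabeling, $h'>0$ on $(0,1)$, while $g'>0$ there in case 1 and $g'<0$ in case 2. With equal weights, sampling without replacement adds an error of order $1/t$, so it is also covered.

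## 3. ASYMPTOTIC BEHAVIOR OF FICTITIOUS PLAY WITH MEMORY

**THEOREM 1.** *Consider fictitious play with sampling in a nondegenerate 2 × 2 game.*

*Case 1. For all sufficiently large $s$ and every memory, $X^t$ converges almost surely to a pure equilibrium.*

*Case 2. If both profiles are convex and nonlattice, $X^t$ converges almost surely to the unique rest point, which tends to the mixed equilibrium as $s\to\infty$. If instead both populations give equal weight to the latest fraction $q<1$ of the record, then for all sufficiently large $s$ the sequence $X^t$ almost surely has no limit.*

This will follow from Theorems 2–4. The first step is to identify the mean motion. Put $X(\tau)=X^t$ on $[\tau_t,\tau_{t+1})$ and $X(\tau)=X^0$ for $\tau<0$. We regard weights and profiles as diagonal matrices. A *solution* is a continuous path $x:\mathbb R\to\Delta$ such that

$$x(\tau)=(k*f(x))(\tau)=\int_0^\infty k(\sigma)f(x(\tau-\sigma))\,d\sigma\quad\text{for all }\tau.\tag{3}$$

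The constant solutions are the rest points. For $k(\sigma)=e^{-\sigma}$, (3) gives $\dot x=f(x)-x$.

Since $k$ has bounded variation, all paths of the form $k*f(x)$ have a common Lipschitz constant. Let $\mathcal K$ be the set of paths $\mathbb R\to\Delta$ with this constant. It is a compact metric space under locally uniform convergence. Write $(\Theta_\tau x)(\cdot)=x(\tau+\cdot)$. Put $Y=k*f(X)$, and let $\Omega\subset\mathcal K$ be the set of limit points of $\Theta_\tau Y$ as $\tau\to\infty$.

**LEMMA 1.** *Almost surely, $X(\tau)-Y(\tau)\to0$ and $\Omega$ is a nonempty, compact, shift-invariant set of solutions. The values of these solutions are exactly the limit points of $X^t$.*

*Proof.* The variables $\xi^j=Z^j-f(X^{j-1})-\epsilon^{j-1}$ are bounded martingale differences. For $\tau\in[\tau_t,\tau_{t+1})$, let $\kappa_\tau$ be $k^t$ shifted to the right by $\tau-\tau_t$. These kernels are uniformly bounded and converge to $k$ in $L^1$. Equation (1) reads

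$$X(\tau)=\int_0^\tau\kappa_\tau(\sigma)f(X(\tau-\sigma))\,d\sigma+w(t,0)Z^0+\sum_{j=1}^tw(t,j)(\xi^j+\epsilon^{j-1}).\tag{4}$$

Note that the integral involves only $X^0,\dots,X^{t-1}$.

By (M1), $m_{j+1}\le m_je^{C/m_j}$, so the span changes by a bounded factor over any bounded clock interval. Hence the dates of age at most $T$ satisfy $\sum w_i(t,j)^2\le C_T/m_t$. By Azuma's inequality, their martingale contribution exceeds $\eta$ with probability at most $C\exp(-c_T\eta^2m_t)$. This is summable in $t$ by (M1). Their errors $\epsilon^{j-1}$ tend to zero.

The older dates and the prior have arbitrarily small total weight when $T$ and $t$ are large. Thus the last two terms of (4) vanish almost surely, and $X-Y\to0$. The other assertions follow from compactness and dominated convergence. ∎

In case 2 we shall show that convexity leaves (3) with no nonconstant solution. Case 1 requires a different idea, because Bendixson's criterion is no longer available to exclude cycles. Instead we show that the noise prevents the process from following them.

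Suppose that the choice probabilities are raised by an amount of order $m_t^{-1/2}$ for a bounded clock time. This changes the law of the process by a density with bounded second moment. Yet, away from stable and neutral rest points, the effect of the push grows exponentially. Many pushes of different sizes would produce many paths lying one above another at a fixed distance, and there is no room for them in $\Delta$.

## 4. LARGER GAMES AND OTHER SOURCES OF NOISE

To generalize case 1, we use as coordinates on $\Delta$ the tail probabilities $x_{(i,r)}$, $1\le r<d_i$. Here $x_{(i,r)}$ is the probability that $x_i$ assigns to strategies above $r$. Let $I$ be the set of these indices.

**Condition (C).** We have $n\ge2$, and $J(x)$ has nonnegative entries on $\Delta$. There is a strongly connected directed graph on $I$ such that $J_{ab}(x)>0$ for each arc $a\to b$ and each completely mixed $x$. Finally, one of the following holds:

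- $f(x)$ is completely mixed for all $x$;
- the game is 2 × 2, $f=(h(y),g(x))$, and all rest points on the boundary are stable.

Here a rest point $x^*$ is *stable*, *neutral*, or *unstable* according as the spectral radius $\rho$ of $J(x^*)$ is less than, equal to, or greater than one. These terms agree with the linearization of $\dot x=f(x)-x$ and do not involve the memory.

Case 2 is generalized as follows.

**Condition (Z).** We have $f_i(x)=\nabla W_i(u_i(x))$, where $W_i:\mathbb R^{d_i}\to\mathbb R$ is convex, $W_i$ and $u_i$ are continuously differentiable, and

$$\sum_i\langle x_i-y_i,\;u_i(x)-u_i(y)\rangle\le0\quad\text{for all }x,y\in\Delta.\tag{5}$$

The leading examples come from additive shocks. Let $u_i(x)$ be the vector of expected payoffs to the strategies of $i$. Add to it a random vector with positive density, and assume that the resulting choice probabilities are continuously differentiable. These probabilities equal $\nabla W_i(u_i)$, where $W_i$ is the expected maximal payoff. The Hessian $Q$ of $W_i$ has zero row sums and negative off-diagonal entries (Hofbauer and Sandholm, 2002, Section 2).

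In a two-person zero-sum game, or a network of such games, (5) holds with equality, so (Z) holds.

In a strictly supermodular game, raising a tail probability of another population changes $u_i$ in a direction $v$ with $v_1<\dots<v_{d_i}$. The corresponding derivative of $f_{(i,r)}$ is $\sum_{p>r\ge q}(-Q_{pq})(v_p-v_q)>0$, so (C) holds. This cooperative structure was identified by Hofbauer and Sandholm. It persists if agents also make uniform mistakes. It also persists if they apply the same response to samples of size $s$, since the derivative is then $s$ times the expected effect of raising one observation by one step.

In a 2 × 2 game, (Z) holds for *every* smooth response $(h(y),g(x))$ with $h$ nondecreasing and $g$ nonincreasing. To see this, take $u_1=(y,0)$, $u_2=(1-x,0)$, and $W_i(v)=v_2+H_i(v_1-v_2)$. Here $H_1'(z)=h(z)$ and $H_2'(z)=g(1-z)$, extended by constants outside $[0,1]$.

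## 5. PERTURBED BEST REPLY DYNAMICS WITH MEMORY

**THEOREM 2.** *Let the process (1)–(2) satisfy (C), with any memory.*

*(i) If no rest point is neutral, $X^t$ converges almost surely to a stable rest point.*

*(ii) If the memory is light-tailed, then almost surely either $X^t$ converges to a stable rest point or all its limit points are neutral rest points.*

*(iii) If the memory is light-tailed and $m_t\ge t^\theta$ for some $\theta>2/3$ and all large $t$, then $X^t$ converges almost surely to a single rest point, which is not unstable.*

The proof is in the Appendix. Part (iii) applies in particular to equal weights.

**THEOREM 3.** *Let the process (1)–(2) satisfy (Z), with a memory whose profiles are convex and nonlattice. Then there is exactly one rest point, and $X^t$ converges to it almost surely.*

The proof combines three earlier ideas. Hofbauer and Hopkins (2005) use the loss relative to a perturbed best reply as a Lyapunov function. Fox and Shamma (2013) pair the velocities of strategies and payoffs. Levin and Nohel (1964) exploit convex kernels in a scalar delay equation, where the linear kernel is likewise exceptional.

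*Proof.* Let $B_i(v,v')=W_i(v)-W_i(v')-\langle\nabla W_i(v'),v-v'\rangle\ge0$. If $B_i(v,v')=0$, then $v$ minimizes $B_i(\cdot,v')$, so $\nabla W_i(v)=\nabla W_i(v')$.

A rest point exists by Brouwer's theorem. For two rest points $x,y$, the left side of (5) equals $\sum_i[B_i(u_i(x),u_i(y))+B_i(u_i(y),u_i(x))]$. All terms therefore vanish, and $x=f(x)=f(y)=y$.

By Lemma 1 it remains to show that every solution $x$ is constant. Put $p_i(\tau)=f_i(x(\tau))$, $U_i(\tau)=u_i(x(\tau))$, and $b_i(\tau,r)=B_i(U_i(\tau),U_i(r))$. With $\nu_i=k_i''$, differentiation of (3) gives

$$\dot x_i(\tau)=\int\nu_i(dL)\int_{\tau-L}^\tau[p_i(\tau)-p_i(r)]\,dr .$$

Define

$$V(\tau)=\sum_i\int\nu_i(dL)\int_{\tau-L}^\tau b_i(\tau,r)\,dr .$$

Since $\int L\,\nu_i(dL)<\infty$, this is a bounded, nonnegative, continuous function of $\Theta_\tau x$. We have $b_i(\tau,\tau)=0$ and $\partial_\tau b_i(\tau,r)=\langle p_i(\tau)-p_i(r),\dot U_i(\tau)\rangle$. The derivative of the inner integral is thus bounded by $CL$, and we may differentiate under the integral sign:

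$$\dot V=\sum_i\langle\dot x_i,\dot U_i\rangle-\sum_i\int b_i(\tau,\tau-L)\,\nu_i(dL).\tag{6}$$

The first sum is nonpositive by (5). Hence $V$ is nonincreasing.

Suppose that $V$ is constant along some solution. By (6), $p_i(\tau)=p_i(\tau-L)$ for every $\tau$ and every $L$ in the support of $\nu_i$. These periods generate a dense subgroup of $\mathbb R$, so each $p_i$ is constant. It follows that the solution is constant and that $V=0$ along it.

For an arbitrary solution $x$, take a limit point of $\Theta_\tau x$ as $\tau\to-\infty$. Along this limit $V$ equals the constant $V(-\infty)$, which must therefore be zero. Since $V$ is nonnegative and nonincreasing, it vanishes along $x$. So $x$ is constant. ∎

We now return to the perturbed best reply dynamics of Kaniovski and Young (1995, Section 5). Their responses are smooth convex–concave approximations to step functions. They prove the following for small perturbations (their Lemma 3 and the proof of their Theorem 2).

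- In case 1 there are three rest points. At the middle one, which is interior, $h'g'>1$. At the two near the pure equilibria, $h'g'<1$. Under sampling alone these two are the pure equilibria.
- In case 2 there is one rest point. As the perturbation vanishes it tends to the mixed equilibrium, and $|h'g'|\to\infty$ there.

In case 1 we have $\rho=\sqrt{h'g'}$. Also, a strictly increasing convex–concave function has a positive derivative on $(0,1)$. Thus Theorem 2(i) extends their convergence result to every memory, provided that the responses are strictly increasing. This proviso holds for sampling, with or without mistakes, and for normal payoff shocks. In case 2, Theorem 3 extends their result to all convex nonlattice profiles. In particular we obtain the convergence statements of Theorem 1.

Both extensions use the error bound in (2). We explain below why some such bound is needed.

## 6. FAILURE OF CONVERGENCE

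Write $\hat k(\lambda)=\int_0^\infty e^{-\lambda\sigma}k(\sigma)\,d\sigma$. The next lemma, proved in the Appendix, is a counterpart for general memory of the theorem of Pemantle (1990).

**LEMMA 2.** *Let $x^*$ be a completely mixed rest point of the process (1)–(2), with any memory. If $\det(\mathrm{Id}-\hat k(\lambda)J(x^*))=0$ for some $\lambda$ with $\operatorname{Re}\lambda>0$, then $P\{X^t\to x^*\}=0$.*

Consider a 2 × 2 game with $h$ nondecreasing and $g$ nonincreasing, whose unique rest point is completely mixed. Call the value $\Gamma$ of $\sqrt{|h'g'|}$ at that point the *gain*. Large samples or small payoff shocks give a large gain.

**THEOREM 4.** *In such a game, let both populations have the same profile $k$.*

*(i) Let $k$ be nonincreasing and absolutely continuous on $[0,L)$, with $k(L-)>0$, and zero afterward. For every sufficiently large gain, $X^t$ almost surely has no limit.*

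*(ii) Let $k(\sigma)=\sum_{l=1}^rc_l(L_l-\sigma)_+$, where $r\ge2$, $k(0)>0$, the $c_l$ are nonzero, and the $L_l>0$ are rationally independent. If $k$ is convex, $X^t$ converges almost surely for every gain. If $k$ is not convex, there is an unbounded set of gains for which $X^t$ almost surely has no limit.*

*Proof.* By Lemma 1 the rest point is the only possible limit. The determinant in Lemma 2 equals $1+\Gamma^2\hat k(\lambda)^2$.

(i) Let $\omega$ be the multiple of $2\pi/L$ nearest to $\Gamma[k(0)-k(L-)/2]$, and put $\lambda=z+i\omega$. Integration by parts gives

$$\lambda\hat k(\lambda)=k(0)-k(L-)e^{-zL}+\int_0^Lk'(\sigma)e^{-\lambda\sigma}d\sigma .$$

By the Riemann–Lebesgue lemma, as $\Gamma\to\infty$,

$$\lambda\hat k(\lambda)-\frac{\lambda}{i\Gamma}\;\longrightarrow\;k(L-)\left(\tfrac12-e^{-zL}\right)$$

locally uniformly in $z$. The limit vanishes at $z=(\log2)/L>0$. By Hurwitz's theorem, for all large $\Gamma$ the equation $\hat k(\lambda)=1/(i\Gamma)$ has a root with positive real part. Lemma 2 applies.

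(ii) The convex case follows from Theorem 3. Otherwise some $c_l$ is negative. We have

$$\hat k(\lambda)=k(0)\lambda^{-1}+\lambda^{-2}\sum_lc_l(e^{-\lambda L_l}-1).$$

Thus $\operatorname{Re}\hat k(i\omega)=\omega^{-2}\sum_lc_l(1-\cos\omega L_l)$, which is negative for arbitrarily large $\omega$ by Kronecker's theorem. If we fix $z_0>2\sum|c_l|/k(0)$, then $\operatorname{Re}\hat k(z_0+i\omega)>0$. So $\hat k(\lambda)$ is purely imaginary at some $\lambda=z+i\omega$ with $0<z<z_0$. At that point $|\hat k(\lambda)|\sim k(0)/\omega$. Lemma 2 applies with $\Gamma=1/|\hat k(\lambda)|$. ∎

Part (i) completes the proof of Theorem 1. Discarding even the oldest one percent of the record destroys convergence when samples are large. Part (ii) shows that convexity is the exact condition among polygonal profiles with $k(0)>0$ and at least two rationally independent corners. We do not claim that it is necessary among all profiles.

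Two standing assumptions also cannot be omitted.

*The span.* Take a window of $m_t=\lceil C\log t\rceil$ dates, and suppose that all choice probabilities are at least $c>0$. Let $l=\lfloor\eta m_t\rfloor$, with $\eta$ so small that $c^l\ge t^{-1/2}$ for large $t$. With conditional probability at least $t^{-1/2}$, population 1 repeats for $l$ periods the strategy that is rarest among the $l$ oldest dates in the window. The frequency of that strategy then rises by at least $\eta/2-o(1)$. By the conditional Borel–Cantelli lemma, applied to disjoint blocks, this happens infinitely often. So $X^t$ diverges.

*The error term.* Kaniovski and Young allow errors of order $t^{-\gamma}$ for any $\gamma>0$, although their applications satisfy this bound with $\gamma=1$. If $\gamma<1/2$, an error of this order can cancel $f(X^t)-x^*$ whenever $|X^t-x^*|\le Ct^{-\gamma}$. Within that region the choices are independent with mean $x^*$. With equal weights and $C$ large, the law of the iterated logarithm shows that the process stays there forever with positive probability, even if $x^*$ is unstable. Hence the exponent $1/2$ in (2) cannot be lowered in Theorem 2.

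## APPENDIX

This Appendix proves Lemma 2 and Theorem 2. From now on $s$ denotes clock time, $|\cdot|$ is the maximum norm, and $C$ denotes constants that may change from line to line. A *play* is a realization of $(Z^t)$.

### Pushing the process

Fix $T_0>0$, and let $v$ be tangent to $\Delta$. A play is *$(N,v)$-pushed* if, for all $t>N$,

$$\Big|\sum_{j=N+1}^tw(t,j)\big[Z^j-f(X^{j-1})-m_N^{-1/2}v\,1\{\tau_{j-1}<\tau_N+T_0\}\big]\Big|\le C_0m_N^{-1/2}(1+\tau_t-\tau_N).\tag{a1}$$

**LEMMA A1.** *The constant $C_0$ can be chosen, depending only on the process, so that the following holds. Let $\mathcal G$ be an event of positive probability on which $f(X^t)$ gives every strategy probability at least $c>0$ for all $t\ge N_0$. Let $v_0,\dots,v_M$ be tangent vectors. Then for every large $N$, $\mathcal G$ contains $M+1$ plays that agree up to date $N$, the $l$th of which is $(N,v_l)$-pushed.*

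*Proof.* By Lévy's zero–one law there are histories $h_N$ of length $N$ with $P(\mathcal G\mid h_N)\to1$. Fix $v$ and define a law $P^v$ on continuations of $h_N$. It adds $m_N^{-1/2}v$ to the choice probabilities at each date $j>N$ such that $\tau_{j-1}<\tau_N+T_0$ and $f(X^{j-1})$ gives every strategy probability at least $c$. This is well defined for large $N$.

At most $Cm_N$ dates are affected. Each multiplies the second moment of the likelihood ratio by at most $1+C/m_N$. That moment is therefore bounded in $N$, and the Cauchy–Schwarz inequality gives $P^v(\mathcal G)\to1$.

Let $\tilde\xi^j$ be $Z^j$ minus its conditional mean under $P^v$. The martingale

$$S_t=\sum_{j=N+1}^t\frac{\tilde\xi^j}{m_j(1+\tau_j-\tau_N)}$$

has second moment at most $Cm_N^{-1}\int_0^\infty(1+s)^{-2}ds$, where now $C$ depends only on the dimension. By Doob's inequality, $\sup_t|S_t|\le Cm_N^{-1/2}$ with $P^v$-probability at least $1/2$.

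By (M2), the sequence $m_jw(t,j)(1+\tau_j-\tau_N)$, $N<j\le t$, has maximum and variation at most $C(1+\tau_t-\tau_N)$. On the preceding event, summation by parts therefore gives

$$\Big|\sum_{j=N+1}^tw(t,j)\tilde\xi^j\Big|\le Cm_N^{-1/2}(1+\tau_t-\tau_N).$$

The errors $\epsilon^{j-1}$ contribute at most $Cm_N^{-1/2}$. For large $N$ the event meets $\mathcal G$, and any play in the intersection satisfies (a1). ∎

Let $X$ and $X'$ be two of these plays, with pushes $v$ and $v'$. Put

$$D(s)=\sqrt{m_N}\,[X'-X](\tau_N+s),\qquad F(s)=\sqrt{m_N}\,[f(X')-f(X)](\tau_N+s).$$

Their common history cancels in (1). So $D(s)=0$ for $s<0$, and for $s\ge0$

$$D(s)=\int_0^s\kappa_{\tau_N+s}(\sigma)\big[F+(v'-v)1_{[0,T_N)}\big](s-\sigma)\,d\sigma+r(s),\qquad|r(s)|\le C(1+s).\tag{a2}$$

Here $T_0\le T_N\le T_0+1/m_N$, and $C$ does not depend on $N$, $v$, or $v'$. As $N\to\infty$, the kernels converge to $k$ in $L^1$, uniformly in $s$.

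### Proof of Lemma 2

Write $J=J(x^*)$. The determinant is analytic in the right half-plane and tends to one as $\operatorname{Re}\lambda\to\infty$, so it has countably many zeros there. Choose $\alpha\in(0,\operatorname{Re}\lambda)$ such that no zero has real part $\alpha$. Put $\|y\|=\sup_se^{-\alpha s}|y(s)|$.

We use the whole-line Paley–Wiener theorem (Gripenberg *et al.*, 1990, Chapter 2). It says that if $A$ is an integrable matrix function on $\mathbb R$ and $\det(\mathrm{Id}-\hat A(i\omega))\ne0$ for all real $\omega$, then $y\mapsto y-A*y$ has an inverse of the form $y\mapsto y+A_1*y$ with $A_1$ integrable. Taking $A(\sigma)=e^{-\alpha\sigma}k(\sigma)J$ gives

$$\|y\|\le C\|y-k*Jy\|\quad\text{whenever }\|y\|<\infty.\tag{a3}$$

Let $\ell\neq0$ be a row vector with $\ell\hat k(\lambda)J=\ell$. Choose a real unit tangent vector $v$ with $\ell\hat k(\lambda)v\ne0$.

Suppose that $P\{X^t\to x^*\}>0$. Given $\eta>0$, take a small ball about $x^*$ on which $|J(x)-J|\le\eta$. For some $N_0$, the process stays in this ball from date $N_0$ onward with positive probability. Apply Lemma A1 with $T_0=1$ and pushes $0$ and $Hv$. By (a2),

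$$D-k*JD=H\,k*(v1_{[0,1]})+E,\qquad\|E\|\le(C\eta+o(1))\|D\|+o(1)H+C,\tag{a4}$$

where $o(1)$ refers to $N\to\infty$ and $C$ is independent of $\eta$, $H$, and $N$.

The function $D$ is bounded, so (a3) gives $\|D\|\le C(H+1)$ for small $\eta$ and large $N$. Take Laplace transforms at $\lambda$ in (a4) and multiply by $\ell$:

$$0=H\,\ell\hat k(\lambda)v\,\frac{1-e^{-\lambda}}{\lambda}+\ell\hat E(\lambda).$$

Since $|\hat E(\lambda)|\le\|E\|/(\operatorname{Re}\lambda-\alpha)$, we obtain $H\le(C\eta+o(1))H+C$. This is false when $\eta$ is small and $H$ and $N$ are large. ∎

### Solutions under condition (C)

Assume (C) from now on, and use tail coordinates. We write $y\gg0$ if all coordinates are positive, $\mathbf 1$ for the vector of ones, and $k_a$ for the profile belonging to $a\in I$. Since $J\ge0$ and $\Delta$ is convex, $f$ preserves order.

Extend $k$ by zero to negative ages, and let $dk$ be its derivative, a finite signed measure. Every solution is continuously differentiable, with

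$$\dot x(\tau)=\int dk(\sigma)\,f(x(\tau-\sigma)),\qquad \dot x=k*(J(x)\dot x).\tag{a5}$$

If $\dot x\ge0$ on a left half-line, then Gronwall's inequality for the negative part gives $\dot x\ge0$ everywhere. The same holds for $\dot x\le0$, and hence for $\dot x=0$. We call $x$ *monotone* if $\dot x\ge0$ everywhere or $\dot x\le0$ everywhere.

Call $(b,\tau-\sigma)$ a *parent* of $(a,\tau)$ if $a\to b$ is an arc and $\sigma$ lies in the support of the measure $k_a(\sigma)d\sigma$. *Ancestors* are obtained by iteration. We claim that

$$\text{the ancestors of }(a,\tau)\text{ include }I\times(-\infty,\tau-T_1]\text{ for some }T_1.\tag{a6}$$

Each support has positive Lebesgue measure, so by Steinhaus's theorem the sum of two supports contains an interval. The total lags along a closed walk through $a$ of length at least two therefore contain an interval. Repeating the walk yields every sufficiently large lag. Appending a walk from $a$ to $b$ proves (a6).

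**LEMMA A2.** *(i) Every solution is either a stable constant or completely mixed at all times.*

*(ii) If $x$ is a nonconstant nondecreasing solution, then $\dot x\gg0$, $x(\tau)\ll f(x(\tau))$, and $x(+\infty)$ is a rest point that is not unstable. The analogous statement holds for nonincreasing solutions.*

*(iii) Let $J^*=J(x^*)$ at a neutral rest point, with Perron vector $\pi\gg0$. Every bounded solution of $y=k*J^*y$ on $(-\infty,0]$ is a constant multiple of $\pi$. Every bounded solution of the scalar equation $y=k_a*y$ on $(-\infty,0]$ is constant.*

*Proof.* (i) This is clear if $f$ is completely mixed. In the 2 × 2 alternative the responses are strictly increasing. So if $x_a(\tau)$ equals 0 or 1, then (3) forces the same value at every ancestor. By (a6) and the remark after (a5), $x$ is a constant on the boundary, and hence stable.

(ii) If $\dot x_a(\tau)=0$, then by (a5) and part (i), $\dot x$ vanishes at all ancestors, and hence everywhere. Thus $\dot x\gg0$. Each coordinate of $f(x(\tau))$ is then strictly increasing, and (3) gives $x(\tau)\ll f(x(\tau))$.

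The limit $x^*=x(+\infty)$ is a rest point by (3). Suppose that it is unstable, and let $\ell\gg0$ be a left Perron vector. As $\tau\to\infty$,

$$\ell\cdot(x^*-x(\tau))>\ell\cdot\big(f(x^*)-f(x(\tau))\big)=(\rho+o(1))\,\ell\cdot(x^*-x(\tau)),$$

which contradicts $\rho>1$.

(iii) We follow the classical proof of the Choquet–Deny lemma (Feller, 1971, Chapter XI). The function $y$ is Lipschitz. Fix $r>0$, put $z(\tau)=y(\tau)-y(\tau-r)$, and suppose that $\mu=\sup_{a,\tau\le0}z_a(\tau)/\pi_a>0$. After passing to a limit of translates, we may assume that the supremum is attained at some $(a,0)$.

Since $J^*\pi=\pi$, each value $z_a(\tau)/\pi_a$ is an average of earlier values $z_b(\tau-\sigma)/\pi_b$. The supremum is therefore attained at every ancestor. By (a6), $z=\mu\pi$ on a left half-line, which contradicts the boundedness of $y$.

So $z\le0$, and by symmetry $z=0$. Thus $y$ is constant and $y=J^*y$. The scalar case is the same argument on a graph with one loop. ∎

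### Escape from unstable sets

Call a nonempty, compact, shift-invariant set $\Lambda$ of solutions *repelling* if all its constant members, if it has any, are unstable. That nonmonotone recurrent motion is unstable in monotone systems is an idea from Hirsch (1988), used for stochastic approximation by Benaïm (2000) and Benaïm and Faure (2012). The next lemma gives a version for (3).

**LEMMA A3.** *If $\Lambda$ is repelling, there are a continuous $\phi:\mathcal K\to(0,1]^I$, constants $c,T>0$, and an open set $\mathcal U\supset\Lambda$ such that*

$$\int_0^Tk(\sigma)J(x(-\sigma))\,\phi(\Theta_{-\sigma}x)\,d\sigma\ge(1+4c)\,\phi(x)\quad\text{for all }x\in\mathcal U.\tag{a7}$$

*Proof.* Let $\mathcal L\phi(x)$ be the integral in (a7) with $T=\infty$. This defines a positive linear operator on continuous functions $\mathcal K\to\mathbb R^I$. Put

$$\psi_a(x)=\Big|\int f_a(x(-\sigma))\,dk_a(\sigma)\Big| .$$

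For a solution, $\psi_a(x)=|\dot x_a(0)|$. By (a5), $\psi\le\mathcal L\psi\le\mathcal L^2\psi\le\cdots$ on $\Lambda$.

Let $x\in\Lambda$ be nonconstant. We claim that $\mathcal L^l\psi(x)\gg\psi(x)$ for large $l$. If not, there is an $a$ with $(\mathcal L^l\psi)_a(x)=\psi_a(x)$ for all $l$. Choose a sign $\varsigma$ with $\varsigma\dot x_a(0)=|\dot x_a(0)|$, and put $q_b=|\dot x_b|-\varsigma\dot x_b\ge0$.

By (a5), every iterate of the map $q\mapsto k*(J(x)q)$, applied to this $q$, vanishes at $(a,0)$. By continuity and Lemma A2(i), $q$ vanishes at every ancestor of $(a,0)$. So $\varsigma\dot x\ge0$ on a left half-line, and $x$ is monotone. Its limit at $+\infty$ belongs to $\Lambda$ and is not unstable, by Lemma A2(ii). This contradiction proves the claim.

The constants in $\Lambda$ form a compact set of completely mixed points, on which the normalized Perron vector is continuous. Extend it to a continuous map $\pi:\Delta\to(0,\infty)^I$, and put $\phi_0(x)=\pi(x(0))$. Then $\mathcal L\phi_0\gg\phi_0$ on an open set $O$ containing these constants.

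By the claim and compactness, there is one $l$ such that $\mathcal L^l\psi\gg\psi$ throughout $\Lambda\setminus O$. Let $\phi=\psi+\mathcal L\psi+\dots+\mathcal L^{l-1}\psi+\eta\phi_0$. For small $\eta>0$,

$$\mathcal L\phi-\phi=(\mathcal L^l\psi-\psi)+\eta(\mathcal L\phi_0-\phi_0)\gg0\quad\text{on }\Lambda .$$

Compactness now supplies $c$, $T$, and $\mathcal U$, and we rescale $\phi$. ∎

**LEMMA A4.** *Almost surely, $\Omega$ contains a constant that is stable or neutral.*

*Proof.* We show that every repelling $\Lambda$ has an open neighborhood $\mathcal U$ with $P\{\Omega\subset\mathcal U\}=0$. This suffices. Indeed, $\mathcal U$ may be shrunk to a finite union of members of a countable base of $\mathcal K$, and there are only countably many such unions. So $\Omega$ is almost surely not repelling.

Take $\phi,c,T,\mathcal U$ from Lemma A3. Enlarge $T$ so that $\int_0^Tk_a\ge3/4$ for all $a$. Shrink $\mathcal U$ so that the values $x(0)$, $x\in\mathcal U$, lie in a compact set $S$ of completely mixed states. Let $\phi_*>0$ be the least value of any coordinate of $\phi$.

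Choose $\delta>0$ so that all points within $2\delta$ of $S$ are completely mixed, and so that $|J(x)-J(y)|\le c\phi_*$ in operator norm whenever $|x-y|\le2\delta$. Choose an integer $M>1/(\delta\phi_*)$ and a number $\lambda>0$ with $e^{-\lambda T}(1+2c)\ge1+c$.

Suppose that $P\{\Omega\subset\mathcal U\}>0$. For some $N_0$, the event

$$\mathcal G=\{\Theta_\tau Y\in\mathcal U\text{ and }|X(\tau)-Y(\tau)|\le\delta\text{ for all }\tau\ge\tau_{N_0}\}$$

has positive probability. Under (C), $f$ maps completely mixed states to completely mixed states. So Lemma A1 applies, with $T_0=2T$ and $v_l=lH\mathbf 1$ for $0\le l\le M$. We take first $H$ and then $N$ large. The constants $C$ below depend on neither.

Consider the plays $X$ and $X'$ with pushes $v_l$ and $v_{l+1}$. Write $\phi(s)=\phi(\Theta_{\tau_N+s}Y)$, where $Y$ belongs to $X$.

We have $F(s)=\bar J(s)D(s)$, where $\bar J(s)$ is an average of Jacobians, and so is nonnegative and bounded. By (a2), the negative part of $D$ satisfies

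$$|D^-(s)|\le C\int_0^s|D^-(s')|\,ds'+C(1+s).$$

Gronwall's inequality gives $D\ge-C\mathbf 1$ and $F\ge-C\mathbf 1$ on $[0,2T]$. A second use of (a2) gives

$$D(s)\ge(H/2-C)\mathbf 1\ge(H/4)\mathbf 1\quad\text{for }T\le s\le2T.$$

Put $R(s)=(H/4)e^{\lambda(s-2T)}$, and define $s_N>2T$ by $R(s_N)=\delta\sqrt{m_N}$. We claim that

$$D(s)\ge R(s)\phi(s)\quad\text{for }T\le s\le s_N.\tag{a8}$$

This is already known up to $2T$. The integral in (a2) involves only earlier dates, so we may argue by induction on the date.

Let $2T<s\le s_N$. At a time $s'\ge s-T$ that belongs to an earlier date, $D(s')\ge R(s-T)\phi(s')$. Since $f$ preserves order, the choice of $\delta$ yields

$$F(s')\ge R(s-T)\big[J(Y(\tau_N+s'))\phi(s')-c\phi_*\mathbf 1\big].$$

Moreover $F\ge0$ at the relevant times in $[T,s-T]$, and $F\ge-C\mathbf 1$ on $[0,T]$. Insert these bounds in (a2), and use (a7) and the $L^1$ convergence of the kernels. This gives

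$$D(s)\ge R(s-T)(1+2c)\phi(s)-C(1+s)\mathbf 1\ge(1+c)R(s)\phi(s)-C(1+s)\mathbf 1 .$$

For large $H$ we have $c\phi_*R(s)\ge C(1+s)$ for all $s\ge2T$. This proves (a8).

The time $\tau_N+s_N$ is the same for all $l$. At that time each play exceeds the preceding one by at least $\delta\phi_*$ in every coordinate. The last exceeds the first by $M\delta\phi_*>1$, which is impossible. ∎

### Neutral rest points

Let $\mathcal N$ be the set of neutral rest points. It is compact and consists of completely mixed states.

**LEMMA A5.** *If the memory is light-tailed, $\mathcal N$ has a neighborhood $V$ such that every solution with $x(\tau)\in V$ for all $\tau\le0$ is monotone.*

*Proof.* Let $y=\dot x$, with positive and negative parts $y^\pm$. Define the bounded functions

$$n^\pm(\tau)=\sup_{s\le\tau}e^{-\beta(\tau-s)}|y^\pm(s)|,\qquad\Pi=n^+n^- .$$

We shall find $T$ and $V$ such that $\Pi(\tau+T)\le\Pi(\tau)/2$ whenever $\tau+T\le0$. Then $\Pi(0)=0$, so $y$ has one sign on a left half-line and $x$ is monotone. Translate time so that the interval in question is $[0,T]$.

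*Step 1.* Given $T$, the path $x$ stays arbitrarily close to a single $x^*\in\mathcal N$ on $[0,T]$ if $V$ is small enough. Otherwise, shrinking $V$ to $\mathcal N$, we would obtain a limit solution that is nonconstant on $[0,T]$ and has values in $\mathcal N$ on $(-\infty,T]$. It would satisfy $x=k*x$ there, contrary to Lemma A2(iii). Let $J^*$ and $\pi$ be the Jacobian and the normalized Perron vector at $x^*$.

*Step 2.* There is a constant $C_1$, independent of $T$, such that $n^\pm(s)\le C_1n^\pm(0)$ on $[0,T]$ if $V$ is small enough. Indeed, (a5) and $k(\sigma)\le Ce^{-2\beta\sigma}$ give

$$y^\pm(s)\le\int_0^sk(\sigma)J(x(s-\sigma))y^\pm(s-\sigma)\,d\sigma+Cn^\pm(0)e^{-\beta s}\mathbf 1 .$$

The function $z(s)=(2-e^{-\beta s})\pi$ satisfies

$$z(s)-\int_0^sk(\sigma)J^*z(s-\sigma)\,d\sigma\ge e^{-\beta s}\int_0^\infty k(\sigma)\min(1,e^{\beta\sigma}-1)\,d\sigma\;\pi\ge2c_1e^{-\beta s}\mathbf 1,$$

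with $c_1>0$ uniform over $\mathcal N$. By Step 1, replacing $J^*$ with $J(x(s-\sigma))$ leaves the lower bound $c_1e^{-\beta s}\mathbf 1$ on $[0,T]$. Gronwall's inequality then gives $y^\pm\le Cn^\pm(0)z$, as required.

*Step 3.* Put $\mu=\max(n^+(0),n^-(0))$, which we may assume positive. Given $L,\eta>0$, we can choose $T>L$ and $V$ so that Step 2 holds and $y$ is within $\eta\mu$ of a constant multiple of $\pi$ on $[T-L,T]$.

If this were false, we could take counterexamples with $T\to\infty$ and with $V$ shrinking fast enough for Steps 1 and 2. The functions $y(T+\cdot)/\mu$ are bounded by $C_1$ on $[-T,0]$. In (a5), the contribution of times before 0 vanishes in the limit, and the remaining contribution is uniformly Lipschitz. A subsequence therefore converges locally uniformly to a bounded solution of $y=k*J^*y$ on $(-\infty,0]$, at some point of $\mathcal N$. Lemma A2(iii) gives a contradiction.

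*Step 4.* If $y^+$ or $y^-$ vanishes on $[T-L,T]$, then Step 2 gives $\Pi(T)\le C_1^2e^{-\beta L}\Pi(0)$.

Otherwise $y$ has entries of both signs there, and Step 3 gives $|y|\le C_2\eta\mu$ on that interval, with $C_2$ uniform over $\mathcal N$. Both $n^\pm(T)$ are then at most $\max(C_2\eta,C_1e^{-\beta L})\mu$. Use this bound for the factor that equals $\mu$ at time 0, and Step 2 for the other. We get

$$\Pi(T)\le C_1\max(C_2\eta,C_1e^{-\beta L})\,\Pi(0).$$

In both cases it suffices to take $L$ large and $\eta$ small. ∎

### Proof of Theorem 2

Fix a play for which Lemmas 1 and A4 hold and the last two terms of (4) tend to zero. We begin with a trapping principle.

*Let $R\subset\mathbb R^I$ be a compact box whose interior contains $f(R\cap\Delta)$. If a constant in $\Omega$ lies in the interior of $R$, then $X^t\in R$ for all large $t$.*

Indeed, by (4) each coordinate of $X^t$ is an average of the same coordinate of $f(X)$ over the preceding $T$ clock units, up to an error that is arbitrarily small for large $T$ and $t$. The constant in $\Omega$ provides arbitrarily late intervals of length $T$ on which $X\in R$. The principle follows by induction on the date.

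(i) Suppose that $\Omega$ contains a stable constant $x^*$. The vector $v=\sum_{l\ge0}J(x^*)^l\mathbf 1$ satisfies $J(x^*)v\ll v$. So the trapping principle applies to $\prod_a[x_a^*-rv_a,\,x_a^*+rv_a]$ for every small $r>0$, and $X^t\to x^*$. Together with Lemma A4, this proves (i).

(ii) We may now assume that $\Omega$ contains a neutral constant $x^*$.

First, $\Omega$ contains no nonconstant monotone solution. Suppose that $x\in\Omega$ is nonconstant and nondecreasing. By Lemma A2(ii), the trapping principle applies to the box $\prod_a[x_a(0),2]$ and the constant $x(+\infty)$. Thus $X^t\ge x(0)$ eventually. But $x(-1)\ll x(0)$ is a limit point of $X^t$, a contradiction. The nonincreasing case is symmetric.

Second, only countably many rest points near $\mathcal N$ lie outside $\mathcal N$. At a point of $\mathcal N$, the number 1 is an algebraically simple eigenvalue of $J$. At nearby points, therefore, the only eigenvalue near 1 is $\rho$. If $\rho\ne1$ at such a rest point, then $\mathrm{Id}-J$ is invertible and the rest point is isolated.

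Suppose that $\limsup\operatorname{dist}(X^t,\mathcal N)>0$. Choose a smaller $\eta>0$ such that the closed $\eta$-neighborhood of $\mathcal N$ lies in the set $V$ of Lemma A5, and no rest point is at distance exactly $\eta$ from $\mathcal N$.

Take $s_l\to\infty$ with $\Theta_{s_l}Y\to x^*$. Let $s_l'$ be the first later time at which $\operatorname{dist}(Y,\mathcal N)=\eta$. Then $s'_l-s_l\to\infty$. A limit point $x\in\Omega$ of $\Theta_{s'_l}Y$ stays in $V$ on $(-\infty,0]$ and has $\operatorname{dist}(x(0),\mathcal N)=\eta$. It is monotone by Lemma A5, and hence constant. This contradicts the choice of $\eta$ and proves (ii).

(iii) We may take $\theta<1$. Put $q=\theta/(1-\theta)>2$, and choose $p>0$ with $2+4p<q$. We first show that the last sum in (4) is almost surely $O(\tau^{-1-2p})$.

Since $\tau_j\le Cj^{1-\theta}$, we have $m_j\ge c\tau_j^q$. Let $l$ be a large integer, and let $\tau_t\in[l,l+1)$. The dates with $\tau_j\le l-(\log l)^2$ have total weight at most $Ce^{-2\beta(\log l)^2}$. For the remaining dates, the errors are $O(l^{-q/2})$ and $\sum m_j^{-2}\le Cl^{-q}(\log l)^2$.

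By summation by parts, the martingale contribution of these remaining dates is at most $C$ times the largest partial sum of $\xi^j/m_j$ over $l-(\log l)^2<\tau_j<l+1$. By the maximal form of Azuma's inequality, this maximum exceeds $l^{-1-2p}$ with probability at most

$$C\exp\big(-c\,l^{\,q-2-4p}/(\log l)^2\big).$$

These probabilities are summable, which proves the bound.

Now suppose that $X^t$ does not converge. By (ii) and Lemma 1, its limit points form a connected subset of $\mathcal N$ with more than one point. Every member of $\Omega$ satisfies $x=k*x$, so it is constant by Lemma A2(iii).

At a point of $\mathcal N$, the kernel of $\mathrm{Id}-J$ is spanned by a positive vector. By the implicit function theorem, the nearby rest points lie on a $C^1$ curve with positive tangent. Hence the limit points include a $C^1$ arc $\zeta(r)$, $0\le r\le3$, of rest points with $\zeta'\gg0$.

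Take $T$ large. Since the constant $\zeta(3)$ belongs to $\Omega$, there are arbitrarily large $s_0$ with $X\ge\zeta(2)$ on $[s_0,s_0+T]$. Put

$$z(\tau)=\zeta\big(1+(1+\tau-s_0)^{-p}\big),\qquad\tau\ge s_0 .$$

We claim that $X(\tau)\ge z(\tau)$ for all $\tau\ge s_0$. This holds up to $s_0+T$. Wherever it holds we also have $f(X)\ge f(z)=z$. Furthermore,

$$z(\tau-\sigma)-z(\tau)\ge c\,\sigma\,(1+\tau-s_0)^{-1-p}\,\mathbf 1\quad\text{for }0\le\sigma\le\tau-s_0 .$$

Let $\tau>s_0+T$, and assume the claim at all earlier dates. Then (4) and the light tails give

$$X(\tau)\ge z(\tau)+\big[c'(1+\tau-s_0)^{-1-p}-Ce^{-2\beta(\tau-s_0)}-C\tau^{-1-2p}\big]\mathbf 1,$$

where $c'>0$ and $C$ do not depend on the large numbers $T$ and $s_0$. The second term in the bracket is less than half of the first when $T$ is large. So is the third when $s_0$ is large. The claim follows by induction on the date.

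Thus $X^t\ge\zeta(1)\gg\zeta(0)$ for all large $t$, although $\zeta(0)$ is a limit point. This contradiction shows that $X^t$ converges. By (ii) its limit is not unstable. ∎
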